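\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsfonts}
\usepackage{mathrsfs}
\usepackage{amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{Reachability of horizontal lifts of tautological control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how many vector fields must be added to a lifted control system in order to keep reachability. Let $\HH$ be a tautological control system on $N$ that is reachable from $y_0$ by piecewise constant controls. Let $\Phi:M\to N$ be a fibre bundle whose base and fibre have positive dimension and whose fibre, compact or not, has finitely many components. For locally Lipschitz, finitely differentiable, smooth and real analytic systems, we give a necessary and sufficient condition for some horizontal lift of $\HH$, with no vector field added, to be reachable from every point of $\Phi^{-1}(y_0)$. If this can be achieved by adding vertical vector fields, then one is enough. It follows that a controllable system of class at least $C^1$ on a manifold of dimension at least two lifts to a controllable system with the same controls on every connected bundle of this kind. Local triviality is necessary for this conclusion. The results are applied to control-affine systems.
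\end{abstract}

\section{Introduction}\label{intro}
A mapping between state spaces can be used in two ways. One can project a control system to a smaller one, as in the theory of abstractions and quotients \cite{PLS}, \cite{TP}. One can also start on the smaller space and lift. Lifting of trajectories of ordinary control systems was studied by Grasse \cite{Gr05}. Xia \cite{Xia} studied lifting for the tautological control systems of Lewis \cite{Lew}, which are presheaves of vector fields and involve no control parameter.

The main theorem of \cite{Xia} (Theorem 3 there) is the following. Let $\HH$ be a $C^\nu$ system on $N$, $\nu\ne\omega$, that is globally generated by pointwise linearly independent vector fields. Let $\Phi:M\to N$ be a proper submersion with $\Phi^{-1}(y_0)$ nonempty and connected, and suppose that $\Phi(M)$ can be reached from $y_0$ by piecewise constant controls. Then some system $\GG$ on $M$ has a trajectory-preserving morphism $(\Phi,\Phi^\#)$ to $\HH$ and is reachable from every point of $\Phi^{-1}(y_0)$.

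The system $\GG$ of that theorem consists of lifts of the vector fields of $\HH$ together with further vector fields spanning $\ker T\Phi$. Thus the fibres are fully actuated by new controls. The earlier theorem on affine systems recalled in \cite[Section 4]{Xia} also adds one input for each dimension of the fibre. The definition of a morphism puts no restriction on the vector fields of $\GG$ outside the image of $\Phi^\#$, so the strength of such a theorem depends on how few of them are used. We therefore ask two questions.

(i) When is there a connection on $\Phi$ for which the horizontal lift of $\HH$, with nothing added, is reachable? (ii) If there is none, how many vertical vector fields must be added?

Our main result (Theorem \ref{main}) answers both questions for systems that are at least locally Lipschitz and for bundles whose fibre has finitely many components, the base and the fibre having positive dimension. Two conditions appear. The first is that the closed trajectories at $y_0$ permute the components of the fibre transitively. The second is that two vector fields of $\HH$ are linearly independent at some point from which $y_0$ can be reached. If both hold, nothing need be added. If only the first holds, the least number of vertical vector fields is one. If the first fails, no set of vertical vector fields is enough.

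This improves Theorem 3 of \cite{Xia} in its conclusion and in its hypotheses. Under the hypotheses of that theorem, all the added vector fields can be dispensed with as soon as $\HH$ has two generators (Corollary \ref{corX}). The presheaf may be arbitrary, and the fibre need be neither compact nor connected. The real analytic case, for which \cite{Xia} constructs lifts only on vector bundles, is included. For controllable systems of class at least $C^1$ with $\dim N\ge2$ and $M$ connected, both conditions hold automatically, and we show that local triviality cannot be weakened (Theorem \ref{contr}).

Two classical theorems are close to ours. Levitt and Sussmann \cite{LS} proved that every connected manifold carries a controllable pair of vector fields; there the fields are not required to project to given ones. Nomizu \cite{Nom}, extending work of Hano and Ozeki \cite{HO}, constructed principal connections with full holonomy group over bases of dimension at least two. There all loops are allowed and the transports lie in a Lie group. Here only trajectories of a given system are allowed, they cannot be run backwards, and the transports are arbitrary diffeomorphisms. Other work treats a lift that is given in advance: invariant systems on principal bundles with compact group \cite{SC}, holonomy along a distribution \cite{CGJK}, and the complete lift to the tangent bundle, which is not controllable \cite{Ste}.

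We borrow three ideas. Complete connections are built by the method of del Hoyo \cite{dH}. Lemma \ref{stairs} adapts the known fact that a continuous map $[0,1]^{n+1}\to\R^n$ has a level set joining two opposite faces; see \cite[Theorem B]{DG}. The use of a topological argument to make exact reachability survive perturbations goes back to Sussmann \cite{Sus} and Grasse \cite{Gr84}.

Section \ref{prel} fixes the terminology. Section \ref{lifts} constructs the lifts, proves the main theorems and translates them to ordinary control systems. Section \ref{affine} treats control-affine systems.

\section{Preliminaries}\label{prel}
Manifolds are Hausdorff, second countable and without boundary. As in \cite{Lew}, the regularity $\nu$ is one of $m$, $m+\mathrm{lip}$ (with $m\in\mathbb{Z}_{\ge0}$), $\infty$ and $\omega$. We put $r=\omega$ if $\nu=\omega$ and $r=\infty$ otherwise. Thus $\nu\neq0$ means at least locally Lipschitz, and $\nu\ge1$ means at least $C^1$. The manifolds $M,N$ and the map $\Phi:M\to N$ are of class $C^r$, and $n=\dim N$. The flow of a vector field $V$ is written $e^{tV}$.

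\begin{definition}\cite{Lew}
A $C^\nu$-tautological control system $\HH=(N,\mathscr{G})$ assigns to every open $\cV\subseteq N$ a set $\mathscr{G}(\cV)\subseteq\Gamma^\nu(T\cV)$, in a way that is closed under restriction. It is globally generated if these sets consist of the restrictions of one family of vector fields on $N$.
\end{definition}

We call the elements of the sets $\mathscr{G}(\cV)$ \emph{admissible}. Throughout the paper a \emph{trajectory} is a finite concatenation of integral curves of admissible vector fields, each run forwards over a compact interval. These are the trajectories with piecewise constant controls, which are the ones used in the hypothesis and the conclusion of \cite[Theorem 3]{Xia}. We write $\cR_\HH(y)$ for the set of end points of trajectories starting at $y$, and $\cR^-_\HH(y)$ for the set of initial points of trajectories ending at $y$. Both contain $y$. The system is \emph{reachable from} $y$ if $\cR_\HH(y)=N$, and \emph{controllable} if it is reachable from every point.

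\begin{definition}\cite{Lew}
A morphism from $\GG=(M,\mathscr{F})$ to $\HH=(N,\mathscr{G})$ consists of $\Phi\in C^r(M,N)$ and maps $\Phi^\#_\cV:\mathscr{G}(\cV)\to\mathscr{F}(\Phi^{-1}(\cV))$ induced by continuous linear maps $\Gamma^\nu(T\cV)\to\Gamma^\nu(T\Phi^{-1}(\cV))$ that commute with restriction.
\end{definition}

By \cite{Lew}, a morphism is trajectory-preserving exactly when $T\Phi\circ\Phi^\#(Y)=Y\circ\Phi$ for all admissible $Y$. We use only this description.

We call $\Phi$ a \emph{bundle} with fibre $F$ if it is a surjective submersion with $C^\infty$ local trivialisations $\Phi^{-1}(U)\cong U\times F$. Analytic trivialisations are not required when $r=\omega$. A proper submersion onto a connected manifold is a bundle \cite{Ehr}. The components of the fibres of a bundle form a covering space $\widetilde N\to N$, through which $\Phi$ factors. Hence every loop at $y$ permutes the components of $\Phi^{-1}(y)$.

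\begin{definition}
A connection on a submersion $\Phi$ is a smooth family of linear maps $h_x:T_{\Phi(x)}N\to T_xM$ with $T_x\Phi\circ h_x=\mathrm{id}$. A lift of a Lipschitz curve $\gamma$ in $N$ is a solution of $\xi'=h_\xi(\gamma')$, $\Phi\circ\xi=\gamma$. The connection is complete if every Lipschitz curve on a compact interval has a lift on the whole interval from every point over its initial point.
\end{definition}

A lift is determined by its value at one time. For complete $h$, lifting along $\gamma$ gives a diffeomorphism $P^h_\gamma$ between the fibres over the ends of $\gamma$. Its inverse is the transport along the reversed curve. A vector field is \emph{vertical} if it takes values in $\ker T\Phi$.

Fix complete Riemannian metrics on $M$ and $N$. A \emph{fine neighbourhood} of a connection $h$ is a set
\[\{h' \mid |h'_x-h_x|<\delta(x)\text{ for all }x\in M\},\]
where $\delta$ is continuous and positive. Fine neighbourhoods of vertical vector fields are defined in the same way. We shall use three classical facts.

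(F1) \emph{Lebesgue's covering theorem} \cite{HW}. If no member of a finite open cover of $[0,1]^k$ meets two opposite faces, then some point lies in at least $k+1$ members.

(F2) \emph{The Poincar\'e--Miranda theorem} \cite{Kul}. Let $G:[0,1]^d\to\R^d$ be continuous and $a\in\R^d$. If for each $i$ we have $G_i\le a_i$ on the face $s_i=0$ and $G_i\ge a_i$ on the face $s_i=1$, then $G$ takes the value $a$.

(F3) \emph{The theorems of Grauert and Whitney} \cite{Gra}, \cite{Whi}. A real analytic manifold has a closed analytic embedding in a Euclidean space. A continuous function on it can be approximated by an analytic one with error less than any given positive continuous function.

\section{Horizontal lifts of tautological control systems}\label{lifts}
\subsection{Existence of lifts and of complete connections}
Let $h$ be a $C^r$ connection on a submersion $\Phi$, and put $Y^h(x)=h_x(Y(\Phi(x)))$. Since $\Phi$ is open, we can define the \emph{horizontal lift} $\HH^h=(M,\mathscr{G}^h)$ of $\HH=(N,\mathscr{G})$ by
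\[\mathscr{G}^h(\cU)=\{Y^h|\cU \mid Y\in\mathscr{G}(\Phi(\cU))\}.\]
For a set $\mathscr{W}$ of vertical $C^\nu$ vector fields on open subsets of $M$, we write $\HH^h\cup\mathscr{W}$ for the system obtained by adding these fields and their restrictions.

\begin{proposition}\label{exist}
Let $\Phi$ be a $C^r$ submersion and $\HH$ a $C^\nu$-tautological control system on $N$.

(a) Every fine neighbourhood of a smooth connection contains a $C^r$ connection. The same holds for vertical vector fields.

(b) For a $C^r$ connection $h$, the formula $\Phi^\#(Y)=Y^h$ defines a trajectory-preserving morphism to $\HH$ from $\HH^h$, and from each $\HH^h\cup\mathscr{W}$. If $\Phi$ is surjective, each $\Phi^\#_\cV:\mathscr{G}(\cV)\to\mathscr{G}^h(\Phi^{-1}(\cV))$ is bijective.
\end{proposition}
\begin{proof}
(a) Only $r=\omega$ needs proof. Embed $M$ and $N$ by (F3). The orthogonal complement of $\ker T\Phi$ for the induced metric defines an analytic connection $h_*$. Any other connection differs from $h_*$ by a section of $\mathrm{Hom}(\Phi^*TN,\ker T\Phi)$. This bundle and $\ker T\Phi$ are analytic subbundles of trivial bundles. Approximate the components of a section by (F3), and project orthogonally to the subbundle.

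(b) The map $Y\mapsto Y^h$ is linear, commutes with restriction, and satisfies $T\Phi\circ Y^h=Y\circ\Phi$. For $\nu\ne\omega$ it is continuous by the chain and product rules. The $C^\omega$ topology on $\Gamma^\omega(T\cV)$ is the inductive limit of the topologies of compact convergence of holomorphic extensions to complex neighbourhoods of $\cV$ \cite{JL}. Given such a neighbourhood, $\Phi$ and $h$ extend holomorphically to a complex neighbourhood of $\Phi^{-1}(\cV)$ that is mapped into it. The extended map $Y\mapsto Y^h$ is continuous for compact convergence, which gives continuity for $\nu=\omega$. The last assertion follows from $\Phi(\Phi^{-1}(\cV))=\cV$. \qed
\end{proof}

The trajectories of $\HH^h$ are exactly the lifts of trajectories of $\HH$. If $h$ is complete, every integral curve lifts on its whole interval, so the morphism is global in time in the sense of \cite{Xia}.

Call a connection on a bundle \emph{walled} if every point of $N$ has a neighbourhood $U$, a trivialisation over $U$, and compact sets $D_1\subseteq D_2\subseteq\cdots$ whose interiors cover $F$, such that the connection equals the product connection at all points of $U\times\partial D_k$, $k\ge1$. Parts (a) and (b) of the next lemma are del Hoyo's argument \cite{dH}, which we repeat because we need a relative version.

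\begin{lemma}\label{walls}
Let $\Phi$ be a bundle with fibre $F$.

(a) A walled connection is complete.

(b) Let $B\subseteq N$ be open, with compact closure in the base of a given local trivialisation. Then some walled connection equals the product connection over $B$.

(c) Let $h_0$ be walled and equal to the product connection over an open set $B$. Let $Q_0,Q_1\subseteq B$ be disjoint compact sets. Let $\alpha_j$, $j\ge1$, be smooth one-forms supported in $Q_0$ for even $j$ and in $Q_1$ for odd $j$. Let $V_j$ be smooth vector fields on $F$ with locally finite supports. Suppose there are compact sets $D_1\subseteq D_2\subseteq\cdots$ whose interiors cover $F$ such that
\begin{equation}\label{parity}
V_j=0\ \text{ on }\partial D_k\quad\text{whenever } j\equiv k \pmod 2 .
\end{equation}
Then $h_0+\sum_j\alpha_j\otimes V_j$ is a smooth walled connection.
\end{lemma}
\begin{proof}
(a) For a curve $\gamma$ in $U$ and $z\in\partial D_k$, the curve $(\gamma,z)$ is a lift. By uniqueness, a lift starting in $U\times\inte D_k$ never meets $U\times\partial D_k$. It stays in a compact set and so exists on the whole interval. A general curve is cut into finitely many such pieces.

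(b) Cover $N$ by open sets $U_0,U_1,\dots$, each with compact closure in the base of a trivialisation $\phi_a$. Arrange that $\phi_0$ is the given one, that $\overline B\subseteq U_0$, and that $\overline U_a\cap\overline B=\emptyset$ for $a\ge1$. Let $(a_k)$ be a sequence in which every index occurs infinitely often. The compact set $\phi_a^{-1}(\overline U_a\times\partial D)$ misses any given compact subset of $M$ if the compact set $D\subseteq F$ is large enough. So we can choose increasing compact sets $D_k$, with interiors covering $F$, for which the sets $S_k=\phi_{a_k}^{-1}(\overline U_{a_k}\times\partial D_k)$ are pairwise disjoint and locally finite.

Let $E_a$ be the union of the $S_k$ with $a_k=a$, together with $\Phi^{-1}(\overline B)$ if $a=0$. These closed sets are disjoint and locally finite. The open sets $\operatorname{dom}\phi_a\setminus\bigcup_{b\ne a}E_b$ cover $M$. Average the product connections of the $\phi_a$ with a partition of unity subordinate to this cover. On $E_a$ the result is the product connection of $\phi_a$, as required.

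(c) The sum is locally finite on $B\times F$ and vanishes outside the closed set $\Phi^{-1}(Q_0\cup Q_1)$, so it is smooth. Over $N\setminus(Q_0\cup Q_1)$ the connection is unchanged. Over $B\setminus Q_1$ only even $j$ contribute, and we use the $D_k$ with even $k$. Over $B\setminus Q_0$ we use those with odd $k$. \qed
\end{proof}

\begin{lemma}\label{fine}
Let $h$ be a complete connection, $\Lambda>0$, and $\varepsilon:M\to(0,\infty)$ continuous. There is a fine neighbourhood of $h$ in which every connection $h'$ is complete and satisfies
\[\dist(P^{h'}_\gamma x,P^h_\gamma x)<\varepsilon(x)\]
for all $\Lambda$-Lipschitz $\gamma:[0,1]\to N$ and all $x\in\Phi^{-1}(\gamma(0))$. Moreover, $P^{h'}_\gamma x$ is jointly continuous in $x$ and such $\gamma$, with the uniform topology on curves.
\end{lemma}
\begin{proof}
We begin with a convergence statement. Let $\gamma_k\to\gamma$ uniformly, all being $\Lambda$-Lipschitz, and let $x_k\to x$ with $\Phi(x_k)=\gamma_k(0)$. Let $\xi$ be the $h$-lift of $\gamma$ from $x$. Suppose that $h_k\to h$ uniformly on a compact neighbourhood $Z$ of the image of $\xi$. Then the $h_k$-lifts $\xi_k$ of $\gamma_k$ from $x_k$ exist on $[0,1]$ for large $k$ and converge uniformly to $\xi$.

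To see this, stop $\xi_k$ at the first time $t_k$ at which it meets $\partial Z$, with $t_k=1$ if there is none. The stopped curves have a common Lipschitz constant. Take any subsequence along which they and the $t_k$ converge. The lifting equation is linear in $\gamma_k'$, and $\gamma_k'\to\gamma'$ weak-$*$ in charts. So the limit curve solves the lifting equation on $[0,\lim t_k]$, and equals $\xi$ there. Since $\xi$ misses $\partial Z$, no stopping occurs for large $k$. The statement now follows from the Arzel\`a--Ascoli theorem.

For compact $Z\subseteq M$, let $L(Z)$ be the union of the $h$-lifts, starting in $Z$, of all $\Lambda$-Lipschitz curves on $[0,1]$. The pairs $(\gamma,x)$ involved form a compact set, so $L(Z)$ is compact. By reversing curves, $L(Z)$ meets $Z'$ if and only if $Z$ meets $L(Z')$. Take a locally finite cover of $M$ by nonempty compact sets $Z_i$. Then the sets $L(Z_i)$ are locally finite, and so are their closed $1$-neighbourhoods $L_i$, which are compact.

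By the convergence statement and compactness, there is $\delta_i>0$ such that, if $|h'-h|<\delta_i$ on $L_i$, the $h'$-lifts from $Z_i$ exist and satisfy the required estimate. Choose a positive continuous $\delta$ with $\delta\le\delta_i$ on each $L_i$. This defines the neighbourhood. Every Lipschitz curve is a finite concatenation of rescaled $\Lambda$-Lipschitz curves, so $h'$ is complete. The convergence statement for $h'$ gives the joint continuity. \qed
\end{proof}

\subsection{Reachability preserving lifts}
We shall find a connected family of closed trajectories in $N$, and prescribe the transports along them so that their forward compositions act transitively on each component of the fibre. The transports cannot in general be made isotopic to the identity. The first lemma therefore allows an arbitrary diffeomorphism $\mu$ to intervene at every step. It also allows errors, so that we can later pass to an analytic connection.

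\begin{definition}
A switching family consists of a compact convex subset $\cP$ of a normed space, a compact connected set $\cT\subseteq\cP$, and continuous functions $u_j:\cP\to[0,3]$, $j\ge1$, such that at each point of $\cP$ at most one $u_j$ is nonzero, and $u_j(\cT)=[0,3]$ for every $j$.
\end{definition}

\begin{lemma}\label{fibre}
Let $F$ be a manifold of dimension $d\ge1$ with finitely many components, with a distance inducing its topology. Let $\mu$ be a diffeomorphism of $F$. There are compactly supported smooth vector fields $V_j$, $j\ge1$, satisfying the assumptions of Lemma \ref{walls}(c), and a continuous function $\varepsilon:F\to(0,\infty)$, with the following property.

Let $(\cP,\cT,(u_j))$ be a switching family, and put
\begin{equation}\label{model}
f_\tau=\exp\Big(\sum_j u_j(\tau)V_j\Big)\circ\mu,\qquad\tau\in\cP .
\end{equation}
Let $g_\tau$, $\tau\in\cP$, be homeomorphisms of $F$ such that $g_\tau(x)$ is continuous in $(\tau,x)$ and, for all $\tau$ and $x$,
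\begin{equation}\label{close}
\dist(g_\tau x,f_\tau x)<\varepsilon(x),\qquad \dist(g_\tau^{-1}x,f_\tau^{-1}x)<\varepsilon(x).
\end{equation}
Then for any $x,x'$ in the same component of $F$, some composition of maps $g_\tau$ with $\tau\in\cT$ sends $x$ to $x'$.
\end{lemma}
\begin{proof}
Write $f_{V,u}=e^{uV}\circ\mu$. In a connected open set, any point is sent to any other by the time-one map of a vector field with compact support in that set: extend the velocity of an embedded arc joining them.

Choose compact sets $K_0,K_1,\dots$ covering $F$ such that $\inte K_0$ meets every component and
\[K_i\cup\mu(K_i)\cup\mu^{-1}(K_i)\subseteq\inte K_{i+1}.\]
Put $K_i=\emptyset$ for $i<0$, and $A_i=K_{i+1}\setminus\inte K_i$ for $i\ge0$.

\emph{Step 1: vector fields leading to and from $K_0$.} Let $x\in A_i$. Neither $\mu(x)$ nor $\mu^{-1}(x)$ lies in $K_{i-1}$. Every component of $F\setminus K_{i-1}$ meets $\inte K_i$: follow a path to $\inte K_0$, and stop just before it meets $K_{i-1}$ if it does. Hence there are fields $V$ and $X$, with compact supports in $F\setminus K_{i-1}$, such that $e^V\mu(x)$ and $e^X\mu^{-1}(x)$ lie in $\inte K_i$. Put $V'=-\mu_*X$. Its support misses $K_{i-2}$, and $f_{V',1}^{-1}=e^X\circ\mu^{-1}$.

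By compactness of $A_i$ we obtain a finite set $\mathscr{V}_i$ of fields with compact supports missing $K_{i-2}$, and a number $\varepsilon_i>0$, with this property. For every $x\in A_i$ there are $V,V'\in\mathscr{V}_i$ such that each of the balls of radius $\varepsilon_i$ about $f_{V,1}(x)$ and $f_{V',1}^{-1}(x)$ lies in $K_i$ and in a single component of $F$.

\emph{Step 2: vector fields joining points of $K_0$.} The map $\mu$ permutes the finitely many components of $F$. Let $\Omega$ be the compact set of pairs $(x,x')\in K_0\times K_0$ whose components lie in one cycle of this permutation. Fix such a pair, and choose $k>d$ with $\mu^k(x)$ in the component of $x'$. Take a chart onto $\R^d$ in which $x'=(2,\dots,2)$, and let $o$ be its origin. Let $E_1,\dots,E_d$ be compactly supported fields equal to the coordinate fields near $[0,3]^d$, and put $X_i=(\mu^{i-d})_*E_i$. Choose a compactly supported $X_0$ with $e^{X_0}\mu^{k-d}(x)=\mu^{-d}(o)$. For $t\in[1,3]^d$ we then have
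\begin{equation}\label{word}
f_{X_d,t_d}\circ\cdots\circ f_{X_1,t_1}\circ f_{X_0,1}\circ f_{0,1}^{\,k-d-1}(x)=e^{t_dE_d}\circ\cdots\circ e^{t_1E_1}(o)=t .
\end{equation}

By uniform continuity on compact sets, there are a neighbourhood $O$ of $x$, a compact set $K$ and a number $\eta>0$ for which the following holds for all $t\in[1,3]^d$.
\begin{quote}
$(*)$ Start in $O$ and apply the $k$ maps on the left of (\ref{word}) in turn, making an error less than $\eta$ after each. Then all the points obtained lie in $K$. The last lies in the chart, and its $i$th coordinate differs from $t_i$ by less than $1/2$ for each $i$.
\end{quote}
Let $O'$ be the cube $(3/2,5/2)^d$ of the chart. Finitely many of the sets $O\times O'$ cover $\Omega$. Let $\mathscr{V}$ consist of the corresponding fields $X_0,\dots,X_d$ and the zero field.

\emph{Step 3: choice of $V_j$ and $\varepsilon$.} The fields in $\mathscr{V}\cup\bigcup_i\mathscr{V}_i$ have compact, locally finite supports. Choose compact sets $D_k\subseteq\inte D_{k+1}$ covering $F$ so that each support meeting $D_k$ lies in $\inte D_{k+1}$. Then each support meets at most one $\partial D_k$. List the fields as $V_1,V_2,\dots$, inserting zero fields where needed, so that a field whose support meets $\partial D_k$ has an index of parity opposite to $k$. This gives (\ref{parity}). The sets $A_i$ are locally finite. So we can choose $\varepsilon$ with $\varepsilon\le\varepsilon_i$ on $A_i$ for all $i$, and $\varepsilon\le\eta$ on $K$ for the finitely many pairs $(K,\eta)$ retained in Step 2.

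\emph{Step 4: transitivity.} Let $g_\tau$ be as in the statement. Whenever $u_j(\tau)\neq0$ we have $f_\tau=f_{V_j,u_j(\tau)}$. In particular each $f_{V_j,1}$ equals $f_\tau$ for some $\tau\in\cT$. By Step 1 and (\ref{close}), each point of $A_i$ is sent into $K_i$ by some $g_\tau$, and by some $g_{\tau'}^{-1}$, with $\tau,\tau'\in\cT$. These moves stay in one cycle of components. By induction on $i$, it is enough to join $x$ to $x'$ when $(x,x')\in\Omega$.

Let $(x,x')$ lie in one of the retained sets $O\times O'$. Replace the $k-d$ maps that act first in (\ref{word}) by corresponding maps $g_\tau$ with $\tau\in\cT$, and let $z$ be the resulting image of $x$. Let $X_i=V_{j_i}$ for $1\le i\le d$, and fix $l\ge1$. Since $\cT$ is connected and $\cP$ is convex, any two points of $\cT$ are joined by a polygonal path in $\cP$ that stays within $1/l$ of $\cT$. Join a point where $u_{j_i}=0$ to one where $u_{j_i}=3$, and keep the part after the last time at which $u_{j_i}=1$. This is a path $c_i:[0,1]\to\cP$ along which $u_{j_i}$ goes from $1$ to $3$ and stays in $[1,3]$. Put
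\[G(s)=g_{c_d(s_d)}\circ\cdots\circ g_{c_1(s_1)}(z),\qquad s\in[0,1]^d .\]
Since $\varepsilon\le\eta$ on $K$, induction on the number of maps applied shows that $(*)$ applies with $t_i=u_{j_i}(c_i(s_i))$. So $G$ takes values in the chart, $G_i<3/2$ on the face $s_i=0$, and $G_i>5/2$ on the face $s_i=1$. By (F2),
\[x'=g_{\tau_d}\circ\cdots\circ g_{\tau_1}(z)\]
for some $\tau_1,\dots,\tau_d\in\cP$ within $1/l$ of $\cT$. Let $l\to\infty$. By compactness and continuity, the same equation has a solution in $\cT^d$. \qed
\end{proof}

The next two lemmas produce a switching family from two independent vector fields. They use neither brackets nor uniqueness of integral curves.

\begin{lemma}\label{stairs}
Let $Y_1,Y_2$ be continuous vector fields on an open set $\cV\subseteq N$, linearly independent at $p$. There are smooth coordinates $(s,z)\in\R\times\R^{n-1}$ centred at $p$, a coordinate ball $B$ of radius $R$ about $p$ with compact closure in $\cV$ and in the chart, and a point $q=(s_0,z_0)$ with $s_0<0$, such that the following holds. Let $\cP$ be the compact convex set of $2$-Lipschitz maps $\tau:[s_0,0]\to\R^{n-1}$ with $\tau(s_0)=z_0$ and $\tau(0)=0$, with the uniform norm.

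(a) The graph of each $\tau\in\cP$ lies in the ball of radius $R/2$.

(b) There is a compact connected set $\cT\subseteq\cP$ with more than one element such that the graph of each $\tau\in\cT$, run from $q$ to $p$, is a reparameterisation of a finite concatenation of forward integral curves of $Y_1$ and $Y_2$.
\end{lemma}
\begin{proof}
Choose coordinates with $Y_1(p)=\partial_s+\partial_{z_1}$ and $Y_2(p)=\partial_s-\partial_{z_1}$. Choose $B$ so that $|Y_i-Y_i(p)|<1/10$ on $\overline B$. Let $Y_i^l$ be smooth fields that satisfy the same bound and converge to $Y_i$ uniformly on $\overline B$. Fix $\delta>0$ with $10(n+1)\delta<R$, and put $I=[\delta,2\delta]^{n+1}$.

For $t\in I$, let $\sigma^l_t$ be the curve that follows $Y_1^l,Y_2^l,Y_1^l,\dots$ for the times $t_1,\dots,t_{n+1}$ and \emph{ends} at $p$. The fields have norm less than $2$, so this curve exists and stays in $B$. Rescale time so that its $i$th leg is defined on $[i-1,i]$. Its initial point $q^l(t)$ is continuous in $t$.

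Cover $\R^n$ by open sets of diameter less than $1/l$, with no point in more than $n+1$ of them. The components of their preimages under $q^l$ form an open cover of $I$ with the same bound on multiplicity. Apply (F1) to a finite subcover. Some component meets two opposite faces of $I$; call its closure $I_l$. The sets $\{(t,\sigma^l_t)\mid t\in I_l\}$ are compact and connected. They lie in the product of $I$ with the compact space of $4\delta$-Lipschitz curves $[0,n+1]\to\overline B$. A subsequence converges in the Hausdorff distance to a compact connected set $\Gamma$.

The projection of $\Gamma$ to $I$ has diameter at least $\delta$. All the curves in $\Gamma$ end at $p$, and all start at one point $q$, because $q^l(I_l)$ has diameter at most $1/l$. Passing to the limit in the integral equations shows that, for $(t,\sigma)\in\Gamma$, the curve $\sigma$ follows $Y_1,Y_2,Y_1,\dots$ for the times $t_1,\dots,t_{n+1}$.

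On $\overline B$ the $s$-component of $Y_i$ lies in $[0.9,1.1]$ and its $z$-component has norm at most $1.1$. So $0<-s_0\le2.2(n+1)\delta$, and $\sigma$ traces the graph of some $\tau_\sigma\in\cP$. Every graph in $\cP$ lies within $\sqrt5\,|s_0|<R/2$ of $p$, which proves (a). Since $\|\tau_\sigma-\tau_{\bar\sigma}\|\le3\|\sigma-\bar\sigma\|$, the set $\cT$ of all $\tau_\sigma$ is compact and connected. Finally, $\tau_\sigma$ determines $t$. Indeed, the legs are the maximal intervals on which its first coordinate is monotone, and $t_i$ is the integral over the $i$th interval of the reciprocal of the $s$-component of the field in use. Hence $\cT$ has more than one element. \qed
\end{proof}

\begin{lemma}\label{forms}
In the situation of Lemma \ref{stairs}, let $\beta$ be a piecewise $C^1$ curve in $N$ on a compact interval. There are disjoint compact sets $Q_0,Q_1\subseteq B$ missing $\beta$, and smooth one-forms $\alpha_j$ supported in $Q_0$ for even $j$ and in $Q_1$ for odd $j$, such that the functions
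\[u_j(\tau)=\int_{\operatorname{graph}\tau}\alpha_j\]
make $(\cP,\cT,(u_j))$ a switching family.
\end{lemma}
\begin{proof}
Two elements of $\cT$ differ in some coordinate $z_\ell$ throughout an open subinterval of $(s_0,0)$. Extend $s|\overline B$ to a smooth function on $N$. Almost every level set of the Lipschitz function $s\circ\beta$ is finite. So we can choose $c$ in that subinterval such that $\beta$ meets $\overline B\cap\{s=c\}$ in finitely many points.

The set $\{\tau_\ell(c)\mid\tau\in\cT\}$ is a nondegenerate interval. In it choose disjoint nondegenerate compact intervals $J_0,J_1$ that avoid the $z_\ell$-coordinates of those finitely many points. For small $\eta>0$ we have $[c-\eta,c+\eta]\subseteq(s_0,0)$, and by compactness $\beta$ misses the sets
\[Q_e=\{(s,z)\mid |s-c|\le\eta,\ z_\ell\in J_e,\ |(s,z)|\le 3R/4\},\qquad e=0,1 .\]
Choose pairwise disjoint intervals $[w_j-6\eta_j,w_j+6\eta_j]$ with $0<\eta_j<\eta$, lying in $J_0$ for even $j$ and in $J_1$ for odd $j$. Put
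\[\alpha_j=\chi(s,z)\,\psi_j(z_\ell)\,b_j(s)\,ds\]
with the following smooth functions. The function $\chi$ equals $1$ on the ball of radius $R/2$ and is supported in the ball of radius $3R/4$. The function $\psi_j$ takes values in $[0,1]$, equals $1$ within $2\eta_j$ of $w_j$, and is supported within $3\eta_j$ of $w_j$. The function $b_j\ge0$ is supported within $\eta_j$ of $c$ and has integral $3$.

Each $u_j$ is continuous with values in $[0,3]$. As $\tau$ is $2$-Lipschitz, $u_j(\tau)\ne0$ implies $|\tau_\ell(c)-w_j|\le5\eta_j$, and this holds for at most one $j$. Also $u_j(\tau)=3$ if $\tau_\ell(c)=w_j$, and $u_j(\tau)=0$ if $\tau_\ell(c)=w_j+6\eta_j$. Both cases occur in the connected set $\cT$, so $u_j(\cT)=[0,3]$. \qed
\end{proof}

We now state the two conditions of the main theorem. The first is meant for a bundle $\Phi$.
\begin{description}
\item[(H1)] The trajectories of $\HH$ from $y_0$ to $y_0$ permute the components of $\Phi^{-1}(y_0)$ transitively.
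\item[(H2)] Two admissible vector fields are linearly independent at some point of $\cR^-_\HH(y_0)$.
\end{description}
The following proposition describes what happens without (H2).

\begin{proposition}\label{thin}
Let $\nu\ne0$, and suppose that (H2) fails. Let $h$ be a $C^r$ connection on a submersion $\Phi$, and let $x_0\in M$. Then
\[\cR_{\HH^h}(x_0)\cap\Phi^{-1}(\cR^-_\HH(y_0))\]
lies in the union of $\{x_0\}$ and countably many $C^1$ curves whose projections to $N$ have nowhere vanishing velocity.
\end{proposition}
\begin{proof}
Write $S=\cR^-_\HH(y_0)$. A trajectory that ends in $S$ lies entirely in $S$. Let $O$ be the open set of points at which some admissible field is nonzero. Cover it by countably many open sets $O_a$, each with a nowhere vanishing $Y_a\in\mathscr{G}(O_a)$. Call an orbit of the locally Lipschitz field $Y_a^h$ in $\Phi^{-1}(O_a)$ an $a$-strand. Distinct $a$-strands are disjoint.

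Let $Y$ be admissible, and let $\xi$ be an integral curve of $Y^h$ lying over $S\cap O_a$. As (H2) fails, $\xi'=\lambda Y_a^h(\xi)$ for a continuous function $\lambda$ of time. By uniqueness of solutions, $\xi$ lies in a single $a$-strand.

Call two strands adjacent if they meet at a point over $S$. Suppose that an $a$-strand meets a $b$-strand at such a point. A short forward arc of the first, ending at that point, lies over $S\cap O_b$. It therefore lies in the second. So the distinct $b$-strands adjacent to a given strand contain disjoint nondegenerate arcs of it, and there are only countably many. Hence only countably many strands are linked by finite chains of adjacent strands to a strand through $x_0$.

Consider a trajectory of $\HH^h$ from $x_0$ that ends over $S$, and delete its constant pieces. By uniqueness the remaining pieces have nonzero velocity, so they lie over $S\cap O$. Subdivide them so that each lies over one $O_a$. They then lie in a chain of adjacent strands, the first of which contains $x_0$. \qed
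\end{proof}

\begin{theorem}\label{main}
Let $\HH$ be a $C^\nu$-tautological control system on $N$, $\dim N\ge1$, that is reachable from $y_0$. Let $\Phi:M\to N$ be a bundle whose fibre has positive dimension and finitely many components.

(i) If (H1) and (H2) hold, there is a complete $C^r$ connection $h$ such that $\HH^h$ is reachable from every point of $\Phi^{-1}(y_0)$. All $C^r$ connections in some fine neighbourhood of $h$ have the same properties.

(ii) Suppose that (H1) holds and that some admissible vector field is nonzero at $y_0$; the latter is automatic if $\nu\ne0$. Then there are a complete $C^r$ connection $h$ and one vertical $C^r$ vector field $W$ on $M$ such that $\HH^h\cup\{W\}$ is reachable from every point of $\Phi^{-1}(y_0)$.

(iii) If (H1) fails, no system $\HH^h\cup\mathscr{W}$ is reachable from any point of $\Phi^{-1}(y_0)$. If $\nu\ne0$ and (H2) fails, no system $\HH^h$ is reachable from any point of $\Phi^{-1}(y_0)$.

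In (i) and (ii), $\Phi^\#(Y)=Y^h$ defines a trajectory-preserving morphism to $\HH$ that is global in time.
\end{theorem}
\begin{proof}
(i) Let $Y_1,Y_2$ be admissible and independent at $p\in\cR_\HH^-(y_0)$. Apply Lemma \ref{stairs} in a neighbourhood of $p$ over which $\Phi$ is trivial. This gives $B$, $q$, $\cP$ and $\cT$. Every point can be reached from $p$ by way of $y_0$, so there is a trajectory $\beta$ from $p$ to $q$. For $\tau\in\cP$, let $\gamma_\tau$ be the loop at $p$ formed by $\beta$ followed by the graph of $\tau$. Parameterise these loops on $[0,1]$, with a common Lipschitz constant and continuously in $\tau$. For $\tau\in\cT$, the loop $\gamma_\tau$ is a reparameterised trajectory of $\HH$.

By Lemma \ref{walls}(b), take a walled connection $h_0$ equal to the product connection over $B$. Identify the fibres over $B$ with $F=\Phi^{-1}(p)$, and give $F$ the distance of $M$, which is connected by (H1). Then $\mu=P^{h_0}_\beta$ is a diffeomorphism of $F$. Take $V_j$ and $\varepsilon$ from Lemma \ref{fibre}, and $\alpha_j$ from Lemma \ref{forms}. By Lemma \ref{walls}, the connection
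\[h_1=h_0+\sum_j\alpha_j\otimes V_j\]
is smooth and complete. It equals $h_0$ over $\beta$. Along the graph of $\tau$ each $\alpha_j$ is a nonnegative multiple of $ds$, so at most one of them is not identically zero there. Hence $P^{h_1}_{\gamma_\tau}$ is the map $f_\tau$ of (\ref{model}).

Extend $\varepsilon$ from the closed set $F$ to a positive continuous function on $M$. Apply Lemma \ref{fine} to the loops $\gamma_\tau$ and their reverses. We obtain a fine neighbourhood of $h_1$ in which every connection $h$ is complete and the maps $g_\tau=P^h_{\gamma_\tau}$ satisfy the hypotheses of Lemma \ref{fibre}. By Proposition \ref{exist}(a) this neighbourhood contains $C^r$ connections. It also contains a fine neighbourhood of each of its members. Let $h$ be any $C^r$ member. Lemma \ref{fibre} gives the following.
\begin{quote}
$(**)$ In the lifted system, each point of $\Phi^{-1}(p)$ can be reached from every point in the same component of $\Phi^{-1}(p)$.
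\end{quote}

Now let $x_0\in\Phi^{-1}(y_0)$ and $x\in M$. Choose trajectories $\lambda$ from $y_0$ to $p$ and $\kappa$ from $p$ to $\Phi(x)$, and put $x'=(P^h_\kappa)^{-1}x$. By (H1) there is a closed trajectory $\gamma$ at $y_0$ such that $P^h_\gamma x_0$ and $(P^h_\lambda)^{-1}x'$ lie in the same component of $\Phi^{-1}(y_0)$. The lifts of $\gamma$ and $\lambda$ lead from $x_0$ to the component of $\Phi^{-1}(p)$ containing $x'$. By $(**)$ we then reach $x'$, and the lift of $\kappa$ leads to $x$.

(ii) If $\nu\ne0$ and all admissible fields vanish at $y_0$, then $\cR_\HH(y_0)=\{y_0\}\ne N$. This explains why the extra assumption is automatic.

Put $p=y_0$. Let $B$ be a neighbourhood of $p$ and $h_0$ a connection as in Lemma \ref{walls}(b). By Peano's theorem, some admissible field has a nonconstant integral curve $\sigma:[0,t_*]\to B$ ending at $p$. Let $\beta$ be a trajectory from $p$ to $\sigma(0)$, and define $F$, $\mu$, $V_j$ and $\varepsilon$ as in (i). Choose disjoint compact neighbourhoods $Q_0,Q_1\subseteq B$ of two points of $\sigma$. Choose smooth functions $\chi_j:N\to[0,1]$ with pairwise disjoint supports, lying in $Q_0$ for even $j$ and in $Q_1$ for odd $j$, each taking the value $1$ somewhere on $\sigma$. Then
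\[\cP=\cT=[0,t_*]\times[0,3],\qquad u_j(t,u)=u\,\chi_j(\sigma(t))\]
is a switching family, and $W_1=\sum_j\chi_jV_j$ is a smooth vertical field on $M$.

A connection $h$ and a vertical field $W$ together define a connection on the bundle $M\times S^1\to N\times S^1$, namely
\[(v,a\partial_\theta)\mapsto(h(v)+aW,a\partial_\theta).\]
For $(h_0,0)$ this connection is walled and is the product connection over $B\times S^1$. For $(h_0,W_1)$ it is therefore complete, by Lemma \ref{walls} with $\alpha_j=\chi_j\,d\theta$. Given $\tau=(t,u)$, consider the curve in $N\times S^1$ that follows $\beta$ and $\sigma|[0,t]$ with $\theta=0$, then increases $\theta$ by $u$, and then follows the rest of $\sigma$. These curves can be parameterised on $[0,1]$ with a common Lipschitz constant and continuously in $\tau$. After forgetting $\theta$, the transport along this curve for $(h_0,W_1)$ is $f_\tau$.

Apply Lemma \ref{fine}, with product metrics, and Proposition \ref{exist}(a). Since $S^1$ is compact, we obtain a $C^r$ pair $(h,W)$ near $(h_0,W_1)$ whose connection is complete and whose transports $g_\tau$ satisfy the hypotheses of Lemma \ref{fibre}. In particular $h$ is complete. Each $g_\tau$ is realised by trajectories of $\HH^h\cup\{W\}$, because increasing $\theta$ by $u$ amounts to following $W$ for time $u$. So $(**)$ holds for this system, and we conclude as in (i).

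(iii) A trajectory of $\HH^h\cup\mathscr{W}$ between points of $\Phi^{-1}(y_0)$ projects to a closed trajectory of $\HH$ with pauses inserted. Its image in $\widetilde N$ is a lift of that loop. The permutations induced by closed trajectories form a group, since they form a submonoid of a finite group. If this group is not transitive, then from each point of the fibre some component cannot be reached.

If $\nu\ne0$ and (H2) fails, each curve in Proposition \ref{thin} meets $\Phi^{-1}(y_0)$ only at isolated times. So only countably many points of this fibre can be reached from a given point, whereas the fibre has positive dimension.

The last assertion follows from Proposition \ref{exist}(b) and completeness. \qed
\end{proof}

\begin{corollary}\label{corX}
Let $\HH$ be a $C^\nu$ system on $N$, $\dim N\ge1$, globally generated by pointwise linearly independent vector fields; $\nu=\omega$ is allowed. Let $\Phi$ be a proper submersion with $y_0\in\Phi(M)\subseteq\cR_\HH(y_0)$ and $\Phi^{-1}(y_0)$ connected. If there are at least two generators, some horizontal lift $\HH^h$ is reachable from every point of $\Phi^{-1}(y_0)$. If there is only one, some system $\HH^h\cup\{W\}$ has this property.
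\end{corollary}
\begin{proof}
The set $\Phi(M)$ is open and closed and lies in the component of $y_0$, so it is that component. Replace $N$ by it. Then $\Phi$ is a bundle with connected fibre, and (H1) holds. If the fibre is a point there is nothing to prove. Otherwise apply Theorem \ref{main}(i) or (ii), noting that the generators are independent at $y_0$. \qed
\end{proof}

\begin{remark}
These are the hypotheses of \cite[Theorem 3]{Xia}, apart from the case $\dim N=0$. In that case one asks only for a controllable system on a connected manifold, and two vector fields suffice by \cite{LS}.
\end{remark}

\begin{example}
The open M\"obius band over the circle is treated in \cite{Xia} by adding all vertical vector fields. On a circle (H2) fails. By Theorem \ref{main}, for any smooth controllable system on the circle, one vertical field added to a suitable horizontal lift is enough, and no horizontal lift is enough by itself.
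\end{example}

\begin{example}
Condition (H2) can also fail in dimension two. Let $\varphi\ge0$ be smooth and positive exactly on $(0,\infty)$. On $\R^2$ with coordinates $(a,b)$, let $\HH$ be generated by
\[\partial_a,\qquad-(\varphi(-a)+b^2)\partial_a,\qquad\pm\varphi(a-1)\partial_b,\]
and let $y_0=(-1,0)$. The first two fields lead from $y_0$ to every point of the line $b=0$. From $(2,0)$ we reach every $(2,b)$, and for $b\ne0$ we can then move in both horizontal directions. So $\HH$ is reachable from $y_0$. The half-line $\{a<0,\ b=0\}$ is invariant under the backward flows of all four fields, so it contains $\cR_\HH^-(y_0)$. On it all four are multiples of $\partial_a$. Hence (H2) fails.
\end{example}

In several common situations the two conditions need not be checked.

\begin{proposition}\label{auto}
Let $\HH$ be reachable from $y_0$.

(a) If $n\ge2$, $\nu\neq0$ and $\HH$ is controllable, then (H2) holds.

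(b) If $n\ge2$, $\nu=\omega$ and $\HH$ is globally generated, then (H2) holds.

(c) Let $\Phi$ be a bundle whose fibre has finitely many components, with $M$ connected. If $\nu\ge1$ and $\HH$ is controllable, then the lift of $\HH$ to $\widetilde N$ is controllable, and (H1) holds.
\end{proposition}
\begin{proof}
Let $n\ge2$ and $\nu\ne0$. If (H2) fails, Proposition \ref{thin} with $\Phi=\mathrm{id}$ and $x_0=y_0$ shows that $\cR^-_\HH(y_0)$ has measure zero. In (a) this set is $N$. In (b), $N$ is a single orbit of a family of analytic vector fields. By the Hermann--Nagano theorem the Lie algebra of the family spans every tangent space. Krener's theorem states that the reachable sets of such a family have nonempty interior; see \cite[Chapters 5 and 8]{AS} for both theorems. Applied to the negatives of the generators, it shows that $\cR^-_\HH(y_0)$ has nonempty interior. This proves (a) and (b).

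(c) The covering $\widetilde N\to N$ is finite and connected. Every trajectory in $N$ extends to a closed trajectory, and some power of that loop lifts to closed curves in $\widetilde N$. So reachability is a symmetric relation on $\widetilde N$, and its classes are the orbits of the lifted fields. By Stefan's theorem \cite{Stf}, the orbits of a family of locally defined $C^1$ vector fields are connected immersed $C^1$ submanifolds. They are second countable because they are connected and carry Riemannian metrics. Each orbit projects onto $N$, so it does not have measure zero. It therefore has dimension $n$ and is open. As $\widetilde N$ is connected, there is only one orbit. \qed
\end{proof}

\begin{theorem}\label{contr}
Let $\Phi:M\to N$ be a surjective $C^r$ submersion between connected manifolds, with $\dim N\ge2$, each of whose fibres has finitely many components.

(i) If $\Phi$ is a bundle, then for every controllable $C^\nu$-tautological control system $\HH$ on $N$ with $\nu\ge1$ there is a complete $C^r$ connection $h$ such that $\HH^h$ is controllable. If the fibre is connected, this also holds for locally Lipschitz systems.

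(ii) Conversely, if every controllable $C^\infty$ system on $N$ has a controllable horizontal lift for some smooth connection, then $\Phi$ is a bundle.
\end{theorem}
\begin{proof}
(i) If the fibre has dimension zero, then $M=\widetilde N$. The claim is then Proposition \ref{auto}(c), or is trivial if the fibre is a point. Otherwise fix any $y_0$. Conditions (H1) and (H2) hold by Proposition \ref{auto}, the first being trivial for a connected fibre. Take $h$ from Theorem \ref{main}(i). Since $\HH$ is controllable and $h$ is complete, every point of $M$ can be steered into $\Phi^{-1}(y_0)$, and from there to any point.

(ii) Let $y\in N$. Take a chart onto $\R^n$ centred at $y$, and let $Q=[-1,1]^n$. Let $\HH_i$ be generated by all smooth vector fields on $N$ whose restriction to $Q$ is $0$ or $\partial_i$. Since $n\ge2$, the set $N\setminus Q$ is connected, so any two of its points are joined by an integral curve of a field supported in it. A field equal to $\partial_i$ near $Q$ carries each point of $Q$ out of $Q$, both forwards and backwards. Thus $\HH_i$ is controllable.

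Let $h_i$ be a connection for which the lift of $\HH_i$ is controllable, and put $X_i=\partial_i^{h_i}$. Let $x$ lie over $\inte Q$. There is a trajectory from $x$ to a point not over $Q$. Apart from pauses, it follows $X_i$ until its projection reaches $\partial Q$. The same argument applies to a trajectory arriving at $x$. So the integral curve of $X_i$ through $x$ exists, in both directions, as long as its projection stays in $\inte Q$. Therefore
\[\inte Q\times\Phi^{-1}(y)\to\Phi^{-1}(\inte Q),\qquad(a,x)\mapsto e^{a_nX_n}\circ\cdots\circ e^{a_1X_1}(x)\]
is well defined, and the reversed flows give a smooth inverse. This is a local trivialisation. As $N$ is connected, all fibres are diffeomorphic. \qed
\end{proof}

\begin{remark}
Part (i) fails if the fibre may have infinitely many components. The pair $\{\partial_1,\partial_2\}$ is controllable on the torus, but its unique lift to the covering space $\R^2$ is not.
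\end{remark}

\subsection{Correspondence with ordinary control systems}
A $C^\nu$-control system $\Sigma=(N,G,\mathfrak{C})$ is given by a continuous map $u\mapsto G^u$ from a topological space $\mathfrak{C}$ to $\Gamma^\nu(TN)$ \cite{Lew}. It is liftable to $\Sigma'=(M,G',\mathfrak{C}')$ if there is a lifting function $l:\mathfrak{C}\to\mathfrak{C}'$ such that $(G')^{l(u)}$ is $\Phi$-related to $G^u$ for all $u$; see \cite[Section 3.3]{Xia}.

\begin{proposition}\label{ordinary}
Let $\nu\ge1$ and $\dim N\ge2$. Let $\Sigma=(N,G,\mathfrak{C})$ be a $C^\nu$-control system that is controllable by piecewise constant controls. Let $\Phi:M\to N$ be a bundle with $M$ connected, whose fibre has finitely many components. Then $\Sigma$ is liftable, with $\mathfrak{C}'=\mathfrak{C}$ and $l=\mathrm{id}$, to a $C^\nu$-control system on $M$ that is controllable by piecewise constant controls.
\end{proposition}
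\begin{proof}
Apply Theorem \ref{contr}(i) to the system $\HH$ globally generated by the fields $G^u$, and put $(G')^u=(G^u)^h$. This depends continuously on $u$ by Proposition \ref{exist}(b). The trajectories of the new system with piecewise constant controls are the trajectories of $\HH^h$. \qed
\end{proof}

\begin{remark}
When $\mathfrak{C}$ has two elements, this is a fibred form of the theorem of Levitt and Sussmann \cite{LS}. Under the assumptions of the proposition, every controllable pair of vector fields on $N$ is the projection of a controllable pair on $M$.
\end{remark}

\section{Control-affine systems}\label{affine}
Horizontal lifting is linear in the vector field. It therefore preserves affine dependence on the control and all constraints on the control values.

\begin{theorem}\label{aff}
Let $\nu\ge1$ and $\dim N\ge2$. Suppose that the $C^\nu$ system
\[y'=g_0(y)+\sum_{i=1}^k u^ig_i(y),\qquad u\in\mathfrak{C}\subseteq\R^k,\]
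on $N$ is controllable by piecewise constant controls. Let $\Phi:M\to N$ be a bundle with $M$ connected, whose fibre has finitely many components. Then there are $C^\nu$ vector fields $f_0,\dots,f_k$ on $M$, with $f_i$ being $\Phi$-related to $g_i$, such that
\[x'=f_0(x)+\sum_{i=1}^k u^if_i(x),\qquad u\in\mathfrak{C},\]
is controllable by piecewise constant controls.
\end{theorem}
\begin{proof}
Take the connection $h$ from the proof of Proposition \ref{ordinary}, and put $f_i=g_i^h$. \qed
\end{proof}

\begin{remark}
Let $\phi:P\to Q$ be a bundle with connected fibre of dimension $d$ over a connected manifold of positive dimension. Consider a second-order type system on $TQ$ with $k$ inputs that is controllable by piecewise constant controls. Theorem \ref{aff}, applied to $T\phi$, gives a controllable control-affine lift to $TP$ with $k$ inputs. The lift in \cite[Section 4]{Xia} has locally $k+d$ inputs, but it is again of second-order type. We do not claim that ours is.
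\end{remark}

\begin{example}
The double integrator $y_1'=y_2$, $y_2'=u$ with $u\in\{-1,1\}$ is controllable on $\R^2$. Let $F$ be any connected real analytic manifold, and apply the construction to $\R^2\times F\to\R^2$. Write $a(y,z)$ and $b(y,z)$ for the $F$-components of the horizontal lifts of $\partial_{y_1}$ and $\partial_{y_2}$. They are real analytic, and the system
\[y_1'=y_2,\qquad y_2'=u,\qquad z'=y_2\,a(y,z)+u\,b(y,z),\qquad u\in\{-1,1\},\]
is controllable on $\R^2\times F$. It has one input, whatever the dimension of $F$.
\end{example}

\end{document}
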